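# A Sharp Mixing Rate for the Asymptotic Independence of Conditional Mode Estimates under Local Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of the conditional mode at finitely many distinct points are known to be jointly asymptotically normal, with diagonal covariance matrix, when the strong mixing coefficient $\alpha(k)$ has a sufficiently fast polynomial decay. We determine how much mixing the diagonal form requires. Suppose that pairs of observations have uniformly bounded densities, that the observations near each single point mix at the rate $o(k^{-2})$, and that standard smoothness and bandwidth conditions hold with a compactly supported kernel. Then $\alpha(k)=o(1/\log k)$ is sufficient for the process as a whole.

This rate cannot be replaced by $O(1/\log k)$. For every admissible density we construct a process with that rate whose observations near each point are exactly i.i.d., but whose estimates have a correlated normal limit. For two points with equal modal heights of the joint density, every correlation in $(-1,1)$ occurs.

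**Keywords:** kernel estimation, conditional mode, asymptotic independence, strong mixing, counterexample, Hilbert's inequality.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with density $f(x,y)$, and let $g$ be the density of $X_1$. The conditional mode $M(x)$ is the maximizer of $f(y|x)=f(x,y)/g(x)$. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$f_n(x,y)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)K\Big(\frac{y-Y_i}{h}\Big),\qquad g_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

The estimate $M_n(x)$ is a maximizer of $f_n(x,\cdot)/g_n(x)$, chosen by a fixed measurable rule, and is zero if $g_n(x)=0$. Dependence is measured by

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_i,\,i\le0),\ B\in\sigma(Z_i,\,i\ge k)\}.$$

For independent data, Samanta and Thavaneswaran [11] proved that $M_n(x)$ is asymptotically normal. Salha and Ioannides [10] showed that $M_n(x_1),\dots,M_n(x_t)$ are asymptotically normal and independent under strong mixing. For bandwidths $n^{-a}$, their conditions imply $\alpha(k)=o(k^{-2})$. For density estimates, the diagonal limit is known when $\sum k\alpha(k)<\infty$; see Bosq, Merlevède and Peligrad [1] and El Machkouri [7]. Bradley [2] obtained normal limits for density estimates at a logarithmic rate, but under the stronger $\rho$-mixing condition. Under long memory, estimates at distinct points can be asymptotically dependent (Csörgő and Mielniczuk [5]), but then their behaviour at a single point changes too.

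In [10] one mixing condition serves two purposes: it controls the estimate at each point, and it removes the covariances between points. We ask how far it can be weakened for the second purpose. We keep a polynomial rate only for the observations near each $x_r$, taken separately. Under the assumptions of Section 2, Theorem 1 gives the conclusion of [10] when $\alpha(k)=o(1/\log k)$. Theorem 2 shows that the conclusion can fail when $\alpha(k)=O(1/\log k)$, even though each $M_n(x_r)$ has, for large $n$, exactly its distribution under independent sampling.

Both proofs rest on the Hilbert matrix $1/(i+j-1)$. For Theorem 1, it turns the sum of the cross-covariances into an inner product between past and future, to which an inequality of Dehling and Philipp [6] applies. For Theorem 2, observations near one mode are echoed near another after a random delay, and Hilbert's inequality bounds the mixing coefficient. Delayed Poisson pairs are a classical device (Cox and Lewis [4]). The link between mixing and Hankel forms is familiar from Gaussian sequences (Helson and Sarason [8]).

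## 2 Assumptions

Fix distinct points $x_1,\dots,x_t$, $t\ge2$. Write $z_r=(x_r,M(x_r))$ and $f^{(0,j)}=\partial^jf/\partial y^j$.

**(A1)** (i) The process is strictly stationary and $\alpha(k)\to0$.

(ii) $g$ is continuous, and $f$ has bounded continuous partial derivatives of orders one to four. For each $r$, the maximizer $M(x_r)$ is unique and $f^{(0,2)}(z_r)<0$.

**(A2)** $K$ is even, vanishes outside $[-1,1]$, and has a Lipschitz second derivative. Also $\int K=1$ and $\int u^2K(u)\,du=0$.

**(A3)** $nh^8\to\infty$ and $nh^{10}\to0$.

**(A4)** There are disjoint open intervals $I_r\ni x_r$ with the following property. Let $Z_i^{(r)}=Z_i$ if $X_i\in I_r$, and let $Z_i^{(r)}$ be a fixed dummy value otherwise. For each $r$, the sequence $(Z_i^{(r)})_i$ has strong mixing coefficient $\alpha_r(k)=o(k^{-2})$.

**(A5)** The pairs $(Z_0,Z_i)$, $i\ge1$, have densities bounded by a common constant.

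By (A1)(ii), $f$ is bounded and vanishes at infinity. Conditions (A3) and (A5) are those of [10]. Condition (A2) is more restrictive than the kernel condition there, which allows unbounded support. It holds for $K(u)=\frac{315}{512}(3-11u^2)(1-u^2)_+^3$. Since $\alpha_r\le\alpha$, condition (A4) holds whenever $\alpha(k)=o(k^{-2})$.

The letters $C,c$ denote positive constants, $|w|$ is the maximum norm of $w\in\mathbb R^2$, and $n$ is always taken large. Put

$$H(w)=K(-w_1/h)K'(-w_2/h),\qquad K_{ri}=H(Z_i-z_r),\qquad v_K=\int K^2\int K'^2,$$

$$\Psi_{nr}=(nh^2)^{-1/2}\sum_{i=1}^n(K_{ri}-EK_{ri}),\qquad \Delta_{nr}=(nh^4)^{1/2}\{M_n(x_r)-M(x_r)\}.$$

Let $\Psi_n$ and $\Delta_n$ be the corresponding vectors. The function $H$ is odd, vanishes for $|w|>h$, and satisfies $\int H^2=h^2v_K$. For a symmetric matrix $\Gamma=[\gamma_{rs}]$, define

$$B(\Gamma)=\left[\frac{v_K\,\gamma_{rs}}{f^{(0,2)}(z_r)f^{(0,2)}(z_s)}\right]_{r,s\le t}.$$

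The covariance matrix in [10] is $B(\Gamma_0)$, where $\Gamma_0=\operatorname{diag}(f(z_1),\dots,f(z_t))$.

## 3 Main Results

We begin with four lemmas. The first three lead to Theorem 1, and the fourth is used in the example.

If $U,V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then (see [3])

$$|\operatorname{Cov}(U,V)|\le C\alpha\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le C\alpha^{1/2}\|U\|_4\|V\|_4. \tag{1}$$

The first bound also holds, with an absolute constant, for variables in a separable Hilbert space, where $\operatorname{Cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$. This consequence of Grothendieck's inequality is due to Dehling and Philipp [6].

**Lemma 1.** *Under (A1)–(A5), for each $r$,*

(i) *$\sum_{l\ge1}|\operatorname{Cov}(K_{r0},K_{rl})|=o(h^2)$ and $\operatorname{Var}\Psi_{nr}\to v_Kf(z_r)$;*

(ii) *$\Delta_{nr}=-\Psi_{nr}/f^{(0,2)}(z_r)+o_P(1)$.*

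**Proof.** (i) The variable $K_{ri}$ is a bounded function of $Z_i^{(r)}$. By (A5) and (1), the $l$-th covariance is at most $C\min\{h^4,\alpha_r(l)\}$ in absolute value. Splitting the sum at $\delta h^{-2}$ bounds it by $C\delta h^2+o(h^2)$, for every $\delta>0$. Also $h^{-2}\operatorname{Var}K_{r0}\to v_Kf(z_r)$.

(ii) By (A2) and Plancherel's theorem, $\int(1+u^2)|\hat K(u)|\,du<\infty$. By (A4) and (1), the sum $\sum_{i\le n}K((x_r-X_i)/h)e^{-\mathrm iuY_i/h}$ has variance at most $Cn$, uniformly in $u$. Fourier inversion gives

$$E\sup_y\big|f_n^{(0,j)}(x_r,y)-Ef_n^{(0,j)}(x_r,y)\big|\le Cn^{-1/2}h^{-2-j}\to0,\qquad j=0,1,2.$$

The expectations converge uniformly to $f^{(0,j)}(x_r,\cdot)$. Similarly, $g_n(x_r)\to g(x_r)>0$ in probability. Hence $M_n(x_r)$ is consistent, and it maximizes $f_n(x_r,\cdot)$ with probability tending to one. On that event, the mean value theorem gives

$$0=f_n^{(0,1)}(z_r)+\{M_n(x_r)-M(x_r)\}\{f^{(0,2)}(z_r)+o_P(1)\}.$$

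Taylor's formula and (A2) give $Ef_n^{(0,1)}(z_r)=O(h^3)$. Thus $(nh^4)^{1/2}f_n^{(0,1)}(z_r)=\Psi_{nr}+o(1)$ by (A3), and (ii) follows. ∎

We next remove clusters of observations. Fix $\delta\in(0,1)$, and let $q=\lfloor\delta h^{-2}\rfloor$ and $N=\lfloor n/q\rfloor$, so that $N/(nh^2)\to1/\delta$. For $j\in\mathbb Z$, block $j$ consists of the times $(j-1)q<i\le jq$. Let $A_{rj}$ be the sum of the $K_{ri}$ over this block. Let $R_{rj}$ be the number of its times with $|Z_i-z_r|\le h$. Put

$$\eta_{rj}=A_{rj}1_{\{R_{rj}=1\}}-E\big(A_{rj}1_{\{R_{rj}=1\}}\big),\qquad \Psi_{nr}^\delta=(nh^2)^{-1/2}\sum_{j=1}^N\eta_{rj}.$$

**Lemma 2.** *Under (A1)–(A5), the following hold with $C$ independent of $\delta$.*

(i) *$\limsup_nE(\Psi_{nr}-\Psi_{nr}^\delta)^2\le C\delta$.*

(ii) *$E(\sum_{j\le L}a_j\eta_{rj})^2\le C\sum_{j\le L}a_j^2$ and $E(\sum_{j\le L}\eta_{rj})^4\le CL^2$, for all $L\ge1$ and real $a_1,\dots,a_L$.*

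(iii) *If $|a_i|\le1$, the quadratic form*

$$W=\sum_{i,j=1}^N\frac{a_ia_j\,\eta_{ri}\eta_{rj}}{i+j-1}$$

*satisfies $EW\le C\log N$ and $\operatorname{Var}W\le C\log N$. The same holds for the reversed sequence $(\eta_{r,-i})$.*

**Proof.** (i) Let $A'_j=A_{rj}1_{\{R_{rj}\ge2\}}$. By (A5),

$$EA_j'^2\le CE\{R_{rj}(R_{rj}-1)\}\le C\delta^2.$$

Since $|A_j'|\le Cq$, (A4) gives

$$\sum_{l\ge2}|\operatorname{Cov}(A'_0,A'_l)|\le Cq^2\sum_{l\ge1}\alpha_r(lq)\to0.$$

So $\sum_{j=1}^NA'_j$ has variance at most $N(C\delta^2+o(1))$. By Lemma 1(i), the last $n-Nq$ terms $K_{ri}$ have a sum of variance $O(1)$. This proves (i).

(ii) The $\eta_{rj}$ are centred and bounded by $C$, and their mixing coefficient at lag $d$ is at most $C(1+d)^{-2}$. Their covariance matrix $G$ therefore has operator norm at most $C$, which is the first claim.

Omit the index $r$, and consider the cumulant

$$\kappa_{ijkl}=E\eta_i\eta_j\eta_k\eta_l-G_{ij}G_{kl}-G_{ik}G_{jl}-G_{il}G_{jk}.$$

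Suppose $i\le j\le k\le l$, and let $d$ be the largest of the three successive gaps. Applying (1) across that gap gives

$$|\kappa_{ijkl}|\le C(1+d)^{-2}. \tag{2}$$

For given $i$ and $d$ there are at most $3(1+d)^2$ such quadruples. The cumulants with indices in $[1,L]$ thus have absolute sum at most $CL^2$, and the second claim follows.

(iii) The matrix $w=[a_ia_j/(i+j-1)]$ is positive semidefinite. Both $\operatorname{tr}w$ and $\sum w_{ij}^2$ are at most $C\log N$. Hence $EW=\operatorname{tr}(wG)\le C\log N$, and the first term in

$$\operatorname{Var}W=2\operatorname{tr}(wGwG)+\sum_{i,j,k,l}w_{ij}w_{kl}\kappa_{ijkl}$$

is at most $C\log N$.

In the second term, use the symmetric bound $|w_{ij}w_{kl}|\le(ijkl)^{-1/2}$. For an ordered quadruple with gaps $d_1,d_2,d_3$, we have $jkl\ge(i+d_1)(i+d_2)(i+d_3)$. Also

$$\sum_{e=0}^d(i+e)^{-1/2}\le2(1+d)(i+d)^{-1/2}.$$

The sum of $(ijkl)^{-1/2}$ over ordered quadruples with largest gap $d$ is therefore at most

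$$12(1+d)^2\sum_{i\ge1}i^{-1/2}(i+d)^{-3/2}\le C(1+d).$$

By (2), the second term is at most $C\sum_{d=0}^N(1+d)^{-1}\le C\log N$. ∎

**Lemma 3.** *If (A1)–(A5) hold and $\alpha(k)=o(1/\log k)$, then $\operatorname{Cov}(\Psi_{nr},\Psi_{ns})\to0$ for $r\ne s$.*

**Proof.** With $c(l)=E\eta_{r0}\eta_{sl}$,

$$\operatorname{Cov}(\Psi_{nr}^\delta,\Psi_{ns}^\delta)=\frac N{nh^2}\sum_l(1-|l|/N)_+\,c(l).$$

No observation lies within $h$ of both $z_r$ and $z_s$, so (A5) gives $|c(l)|\le C\delta^2$. The terms with $|l|\le1$ therefore contribute at most $C\delta$. By Lemma 2(i) and symmetry in $r,s$, it suffices to show, for fixed $\delta$, that

$$\sum_{l\ge2}(1-l/N)_+\,c(l)=\sum_{i,j=1}^N\Big(1-\frac{i+j}N\Big)_+\frac{E\eta_{r,-i}\eta_{sj}}{i+j-1}\longrightarrow0. \tag{3}$$

The equality holds because $l$ has $l-1$ representations as $i+j$.

The Fejér kernel is a probability measure $F_N$ with $(1-|l|/N)_+=\int\cos(l\omega)F_N(d\omega)$. Expanding $\cos((i+j)\omega)$, we see that the sum in (3) has absolute value at most $2\sup|E\langle U,V\rangle|$. Here

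$$U(x)=\sum_{i=1}^Na_i\eta_{r,-i}\,x^{i-1},\qquad V(x)=\sum_{j=1}^Nb_j\eta_{sj}\,x^{j-1}$$

are centred elements of $L^2[0,1]$, and the supremum is over $|a_i|,|b_j|\le1$. The mixing coefficient between $U$ and $V$ is at most $\alpha(q)$. Both $\|U\|^2$ and $\|V\|^2$ are quadratic forms of the kind in Lemma 2(iii).

Let $\tau^2=(C+A)\log N$, with $C$ as in that lemma and $A>0$. Since $(x-y)_+\le x^2/y$ for $y>0$,

$$E(\|U\|^2-\tau^2)_+\le\frac{\operatorname{Var}\|U\|^2}{A\log N}\le\frac CA.$$

Put $U'=U\min(1,\tau/\|U\|)$ and $U''=U-U'$. Then

$$\|U''\|^2+2\tau\|U''\|=(\|U\|^2-\tau^2)_+.$$

Decompose $V$ in the same way. Each of the three covariances involving $U''$ or $V''$ has absolute value at most $C/A$. Applying the Hilbert space form of (1) to $U',V'$ gives

$$|E\langle U,V\rangle|\le C(1+A)\,\alpha(q)\log N+C/A.$$

By (A3), $\log N=O(\log q)$, so the first term tends to zero. Letting $A\to\infty$ proves (3). ∎

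**Lemma 4.** *Let $\Pi_1,\Pi_2,\Pi$ be independent Poisson processes on $S_1$, $S_2$, $S_1\times S_2$, with $\sigma$-finite intensities $m_1,m_2,\ell$. Suppose that*

$$\int u(a)v(b)\,\ell(da,db)\le\theta\,\|u\|_{L^2(m_1)}\|v\|_{L^2(m_2)}\quad\text{for all }u,v\ge0. \tag{4}$$

*For $e=1,2$, let $F_e$ be a bounded measurable function of the superposition of $\Pi_e$ and the $e$-th coordinates of $\Pi$. Then*

$$|\operatorname{Cov}(F_1,F_2)|\le\theta(\operatorname{Var}F_1\operatorname{Var}F_2)^{1/2}.$$

**Proof.** We may assume $\theta\le1$. Regard the three processes as one Poisson process on the disjoint union of their spaces, with intensity $m$. Let $D_xF$ be the change in $F$ caused by adding the point $x$, and let $T_kF(x_1,\dots,x_k)=ED_{x_1}\cdots D_{x_k}F$. For square integrable functionals, Last and Penrose [9, Theorem 1.1] proved that

$$\operatorname{Cov}(F_1,F_2)=\sum_{k\ge1}\frac1{k!}\int T_kF_1\,T_kF_2\,dm^k. \tag{5}$$

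The integrand vanishes unless all its arguments lie in $S_1\times S_2$. Adding $(a,b)$ has the same effect on $F_1$ as adding $a$, and the same effect on $F_2$ as adding $b$. Applying (4) in each variable in turn bounds the absolute value of the $k$-th integral by

$$\theta^k\|T_kF_1\|_{L^2(m_1^k)}\|T_kF_2\|_{L^2(m_2^k)}.$$

Formula (5) also gives $\sum_k\|T_kF_e\|^2_{L^2(m_e^k)}/k!\le\operatorname{Var}F_e$. The Cauchy–Schwarz inequality completes the proof. ∎

We can now give the sufficient condition.

**Theorem 1.** *Assume (A1)–(A5).*

(i) *If the covariance matrix of $\Psi_n$ converges to $v_K\Gamma$, then $\Delta_n\to N(0,B(\Gamma))$ in distribution.*

(ii) *If $\alpha(k)=o(1/\log k)$, then $\Delta_n\to N(0,B(\Gamma_0))$ in distribution. In particular, the $t$ estimates are asymptotically independent.*

**Proof.** Fix $u\in\mathbb R^t$ and $\delta$. Choose integers $k\to\infty$ with $k=o(N)$ and $k^2\alpha(q)\to0$. Let $L=\lfloor N/k\rfloor$ and

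$$y_m=(nh^2)^{-1/2}\sum_{j=(m-1)L+1}^{mL-1}\ \sum_{r=1}^tu_r\eta_{rj},\qquad m=1,\dots,k.$$

At most $2k$ indices $j\le N$ are left out. Lemma 2(ii) and Minkowski's inequality give

$$E\Big(u^T\Psi_n^\delta-\sum_my_m\Big)^2=O(k/N),\qquad Ey_m^4=O(k^{-2}).$$

Successive $y_m$ are separated by $q$ observations. By (1),

$$\Big|Ee^{\mathrm i\sum y_m}-\prod_mEe^{\mathrm iy_m}\Big|=O(k\alpha(q)),\qquad \sum_{m\ne m'}|Ey_my_{m'}|=O(k\alpha(q)^{1/2}),$$

and both bounds tend to zero. Since $Ee^{\mathrm iy_m}=1-\frac12Ey_m^2+O(k^{-3/2})$, we obtain

$$E\exp(\mathrm iu^T\Psi_n^\delta)-\exp\{-\tfrac12\operatorname{Var}(u^T\Psi_n^\delta)\}\to0.$$

Letting $\delta\to0$ and using Lemma 2(i), the same holds for $\Psi_n$. Part (i) now follows from Lemma 1(ii). Part (ii) follows from (i), Lemma 1(i) and Lemma 3. ∎

The next theorem shows that the rate in part (ii) is sharp.

**Theorem 2.** *Let $f$ and $x_1,\dots,x_t$ satisfy (A1)(ii). Let $\Gamma$ be a symmetric matrix with*

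$$\gamma_{rr}=f(z_r),\qquad \sum_{s\ne r}|\gamma_{rs}|<\gamma_{rr},\qquad r=1,\dots,t.$$

*There is a strictly stationary process with marginal density $f$ such that*

(a) *(A5) holds, and (A4) holds with each sequence $(Z_i^{(r)})_i$ i.i.d.;*

(b) *$\alpha(k)=O(1/\log k)$;*

(c) *$\Delta_n\to N(0,B(\Gamma))$ in distribution, for every kernel and bandwidth sequence satisfying (A2) and (A3).*

*Moreover, for every $\varepsilon>0$ some non-diagonal $\Gamma$ is obtained with $\limsup_k\alpha(k)\log k\le\varepsilon$.*

**Proof.** *Step 1: labels and groups.* Let $J=(J_i)_{i\in\mathbb Z}$ be i.i.d. labels, with $P(J_i=r)=p$ for $1\le r\le t$ and $P(J_i=0)=1-tp>0$. A *run* is the stretch between two consecutive zeros. Within a run, the $j$-th occurrences of the labels $1,\dots,t$ form a *group*, provided that all of them exist. Number the groups by $\mathbb Z$, in order of run and then of $j$.

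Let $\lambda$ be the probability that a given time has label $r$ and belongs to a group. It is the same for all $r\ge1$. If $n_r$ counts the label $r$ in a run, then $\lambda/p=E\min_rn_r/En_1$. We have $E(n_1-n_r)^2=2En_1$ for $r\ne1$, and $En_1\to\infty$ as $p\uparrow1/t$. Hence $\lambda/p\to1$, and we may fix $p$ so that

$$\lambda^{-1}\sum_{s\ne r}|\gamma_{rs}|<f(z_r)/p\quad\text{for all }r. \tag{6}$$

Choose disjoint open intervals $I_r\ni x_r$ with $p_r:=\int_{I_r}g<p$. Let $\varphi_0$ be $f$ conditioned on $x\notin\bigcup_rI_r$, and put

$$\varphi_r=p^{-1}f\,1_{I_r\times\mathbb R}+(1-p_r/p)\varphi_0.$$

These are bounded densities, and $f=(1-tp)\varphi_0+p\sum_{r\ge1}\varphi_r$.

*Step 2: echoes.* Let $S=\{|w|\le2^{-j_0}\}$. On $S$ define

$$\nu_r(w)=\frac{\varphi_r(z_r+w)}{G_r(|w|)},\qquad G_r(a)=\int_{|w|>a}\varphi_r(z_r+w)\,dw.$$

By (6), we can choose $j_0\ge1$ and $\beta>0$ such that $z_r+S\subset I_r\times\mathbb R$ and

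$$\nu_r^0(w):=\nu_r(w)-\lambda^{-1}\sum_{s\ne r}|\gamma_{rs}|\ge\beta\quad\text{on }S. \tag{7}$$

For $j\ge j_0$, let $\mathcal Q_j$ be the partition of the shell $\{2^{-j-1}<|w|\le2^{-j}\}$ into grid squares of side $4^{-j}$. To this shell attach the delay distribution

$$\mu_j(d)=c_j/d,\qquad 16^j\le d<32^j,$$

on the integers. Its normalizing constant satisfies $c_j\le1/(j\log2)$.

A *point* is a triple $(r,m,w)$, with type $r\in\{1,\dots,t\}$, site $m\in\mathbb Z$ and mark $w\in S$. Take the following Poisson processes, independent of each other and of $J$.

* Single points $(r,m,w)$, with intensity $\nu_r^0(w)\,dw$.
* For each $r<s$, pairs $\{(r,m,w),(s,m+d,w')\}$, with intensity $\ell_{rs}(d,w,w')\,dw\,dw'$, where

$$\ell_{rs}(d,w,w')=\frac{|\gamma_{rs}|}{\lambda}\sum_{j\ge j_0}\mu_j(d)\sum_{Q\in\mathcal Q_j}\frac{1_Q(w)\,1_Q(\sigma_{rs}w')}{|Q|}.$$

Here $|Q|=16^{-j}$ is the area of $Q$, and $\sigma_{rs}=\pm1$ is the sign of $\gamma_{rs}$.

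Each pair has at most one point of any given type, and each end of the $(r,s)$ pairs has intensity $|\gamma_{rs}|/\lambda$ on $\mathbb Z\times S$. The points of type $r$ therefore form a Poisson process with intensity $\nu_r$.

Let $\zeta_{rm}=z_r+w$, where $w$ is the mark of least norm among the points of type $r$ at site $m$. If there is no such point, draw $\zeta_{rm}$ independently from $\varphi_r$ conditioned on the complement of $z_r+S$. Since $\int_{|w|\le a}\nu_r=-\log G_r(a)$, the least mark has density

$$\nu_r(w)G_r(|w|)=\varphi_r(z_r+w).$$

Thus, for each $r$, the sequence $(\zeta_{rm})_m$ is i.i.d. with density $\varphi_r$. The vector sequence $\zeta_m=(\zeta_{1m},\dots,\zeta_{tm})$ is stationary.

Set $Z_i=\zeta_{rm}$ if $i$ is the member of group $m$ with label $r$. At all other times, draw $Z_i$ independently from $\varphi_{J_i}$. By stationarity of $\zeta$, the law of $(Z_i)$ given $J$ does not depend on which group is numbered zero. Hence $(Z_i)$ is stationary, with marginal density $f$.

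*Step 3: proof of (a).* Only times with label $r$ can have $X_i\in I_r$. Given $J$, the observations at these times are i.i.d. with density $\varphi_r$. As the labels are i.i.d., so is $(Z_i^{(r)})_i$.

Given $J$, two distinct observations are either independent or of the form $(\zeta_{rm},\zeta_{s,m+d})$ with $r<s$. On $(z_r+S)\times(z_s+S)$, the law of such a pair is dominated by the mean measure of all pairs of points with these types and sites. That measure has density

$$\nu_r(w)\nu_s(w')+\ell_{rs}(d,w,w'),$$

which is uniformly bounded because $16^j\mu_j(d)\le c_j$. Off this set, one member is an independent draw from a bounded density, and the other has a bounded density. This proves (A5).

*Step 4: proof of (b).* Let $F_1$ and $F_2$ be $[0,1]$-valued functions of $(\zeta_m)_{m\le0}$ and $(\zeta_m)_{m\ge k}$, with $k\ge2$. Let $\Pi_1$ and $\Pi_2$ be the single points in these two ranges of sites, and let $\Pi$ consist of the pairs with one end in each range.

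The remaining pairs and auxiliary draws that affect $F_1$ are independent of those that affect $F_2$. Conditionally on all of them, the means of $F_1$ and $F_2$ are thus independent variables. It is therefore enough to bound the conditional covariance, to which Lemma 4 applies.

We verify (4). Only shells with $32^j>k$ contribute to $\Pi$, and for these $\mu_j(d)\le5/(d\log k)$. Fix $r<s$ and a square $Q$. Let $u_m$ and $v_{m'}$ be the Lebesgue $L^2$ norms of $u(r,m,\cdot)$ on $Q$ and of $v(s,m',\cdot)$ on $\sigma_{rs}Q$. By the Cauchy–Schwarz inequality, their contribution to the left side of (4) is at most

$$\frac{5|\gamma_{rs}|}{\lambda\log k}\sum_{m\le0,\ m'\ge k}\frac{u_mv_{m'}}{m'-m}\le\frac{5\pi|\gamma_{rs}|}{\lambda\log k}\Big(\sum_mu_m^2\Big)^{1/2}\Big(\sum_{m'}v_{m'}^2\Big)^{1/2}.$$

The last step is Hilbert's inequality, which says that $[1/(i+j-1)]_{i,j\ge1}$ has operator norm $\pi$. Sum over $Q$ by the Cauchy–Schwarz inequality, then over $r<s$, and use (7). This gives (4), and hence

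$$|\operatorname{Cov}(F_1,F_2)|\le\theta(k):=\frac{5\pi}{\lambda\beta\log k}\sum_{r<s}|\gamma_{rs}|. \tag{8}$$

Now take $A\in\sigma(Z_i,i\le0)$ and $B\in\sigma(Z_i,i\ge k)$. Except with probability $Ce^{-ck}$, the labels in $(0,k)$ contain at least $ck$ disjoint copies of the word $0,1,\dots,t,0$. The groups relevant to $A$ and to $B$ are then at least $ck$ apart. By (8),

$$E|\operatorname{Cov}(1_A,1_B\mid J)|\le\theta(ck)+Ce^{-ck}.$$

Next, $P(A\mid J)$ depends only on the labels up to the first zero after time $0$. Likewise, $P(B\mid J)$ depends only on the labels from the last zero before time $k$ onwards. Except with probability $Ce^{-ck}$, they coincide with bounded functions of the independent families $(J_i)_{i<k/2}$ and $(J_i)_{i>k/2}$. Their covariance is thus $O(e^{-ck})$. For large $k$ we conclude that

$$\alpha(k)\le\theta(ck)+Ce^{-ck},$$

which proves (b).

If the off-diagonal entries of $\Gamma$ are scaled down, then $p,\lambda,j_0,\beta$ can be kept fixed, and the constant in (8) tends to zero. This gives the last assertion of the theorem.

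*Step 5: proof of (c).* The process satisfies (A1), (A4) and (A5). By Theorem 1(i) and Lemma 1(i), it remains to show that

$$\operatorname{Cov}(\Psi_{nr},\Psi_{ns})\to v_K\gamma_{rs},\qquad r<s. \tag{9}$$

Let $\xi_{rm}$ be the sum of $H(w)$ over all points of type $r$ at site $m$. It equals $H(\zeta_{rm}-z_r)$ unless at least two of their marks satisfy $|w|\le h$. For fixed $r$, the differences are independent in $m$ and have second moment $O(h^4)$. Since $H$ is odd, the covariance formula for Poisson sums gives

$$\operatorname{Cov}(\xi_{rm},\xi_{s,m+d})=\frac{\gamma_{rs}}\lambda\sum_j\mu_j(d)e_j,\qquad e_j=\sum_{Q\in\mathcal Q_j}\frac1{|Q|}\Big(\int_QH\Big)^2.$$

The squares on which $H$ is not identically zero lie in $\{|w|\le2h\}$ and have side at most $4h^2$. On each of them $H$ oscillates by $O(h)$. Also $e_j\le C4^{-j}$, and $h^2\ge n^{-1/4}$ by (A3). Consequently,

$$\sum_je_j=h^2v_K+O(h^4),\qquad \sum_{j:\,32^j>n^{3/4}}e_j=O(n^{-3/10})=o(h^2). \tag{10}$$

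Let $D_r$ be the set of groups whose member with label $r$ lies in $[1,n]$. It is an interval of integers, and $\#D_r/n\to\lambda$ by the ergodic theorem. The sets $D_r$ and $D_s$ differ only within the two runs at the ends of $[1,n]$. Hence

$$\lambda_n(d):=n^{-1}E\,\#\{m\in D_r:\ m+d\in D_s\}$$

is at most one, and tends to $\lambda$ uniformly for $1\le d\le n^{3/4}$.

We compute the covariance in (9) by conditioning on $J$. The conditional mean of $\sum_{i\le n}K_{ri}$ is $O(h^2)$ times a binomial count, so its variance is $O(nh^4)$. Observations outside groups contribute nothing to the conditional covariance, since each is conditionally independent of the rest and enters at most one of the two sums. Replacing $H(\zeta_{rm}-z_r)$ by $\xi_{rm}$, and likewise for $s$, changes the conditional covariance of the sums by $O(nh^3)$. Dividing by $nh^2$, we obtain

$$\operatorname{Cov}(\Psi_{nr},\Psi_{ns})=\frac{\gamma_{rs}}{\lambda h^2}\sum_je_j\sum_d\mu_j(d)\lambda_n(d)+O(h).$$

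By (10), this tends to $v_K\gamma_{rs}$, which proves (9). ∎

**Remark 1.** Let $t=2$ and $f(z_1)=f(z_2)$, as for the standard bivariate normal density with $x_1=-1$ and $x_2=1$. Theorem 2 then yields every limiting correlation $\rho\in(-1,1)$. The asymptotic variance of $\Delta_{n1}-\Delta_{n2}$ is $1-\rho$ times the value given by $B(\Gamma_0)$. A nominal 5% two-sided test of $M(x_1)=M(x_2)$ based on $B(\Gamma_0)$ can therefore have any limiting level strictly between 0 and 16%. By (a), the observations near either point alone cannot be distinguished from an independent sample.

**Remark 2.** The sharpness proved here concerns the strong mixing coefficient within the class (A1)–(A5). We do not determine the corresponding rate for absolute regularity, or which matrices beyond the diagonally dominant ones can occur.
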